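# Long-Term Incentive Compatibility in Crowdsourcing with Arbitrarily Adaptive Peers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Liang, Liu and Zhang proposed a crowdsourcing mechanism that learns how much to pay without ground truth. Their main theorem states that truthful high effort is optimal in the long term, provided that all other workers behave in the same way forever. It also needs a crowd that grows with the number of tasks, a converged learner and a gap between payment levels. We remove these four conditions by changing the score and delaying the learner's feedback. Truthful high effort is then strictly optimal however the other workers react to the past, as long as their labels stay informative. Four workers suffice, and the incentive threshold and expected payment are those of Hu et al. up to an arbitrarily small error. For discount factor $\gamma$ and a fixed crowd, we show that $\Theta(\log\frac1{1-\gamma})$ tasks per step are necessary and sufficient if the payment rule never changes. A rule that learns its scaling factor escapes this bound: at a higher price, three workers and six tasks make truthful high effort optimal for every $\gamma$.

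## 1 Introduction

A requester who buys labels from a crowd can rarely check them, so she scores workers against one another. When the same workers return, a label does more than earn today's payment. It enters the data from which future payments are learned. It also changes what the other workers earn, and hence how carefully they work tomorrow. A forward-looking worker can exploit both effects.

Hu et al. [1] addressed the first effect. At each step, they give $M$ tasks to $N$ workers and pay each worker according to her inferred accuracy, multiplied by a scaling factor $a_t$. A reinforcement learning algorithm, RIL, chooses this factor. Let $\mathbb P_{i,H}$ and $c_{i,H}$ be worker $i$'s accuracy and cost under high effort, and suppose that

$$a_t>\max_i\frac{c_{i,H}}{\mathbb P_{i,H}-0.5}.\tag{1}$$

Their Theorem 3 asserts long-term incentive compatibility (IC) for $M\gg1$ under four further conditions:

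- all other workers always exert high effort and report truthfully;
- $\prod_i(2\mathbb P_{i,H})^2\ge M$, which forces $N\ge\log_4M$;
- the learned $Q$-function is close to the true one;
- the available scaling factors are sufficiently far apart.

The first condition assumes the second effect away. In particular, it excludes the boundedly rational and learning workers who motivate RIL. Later mechanisms that are dominantly truthful in a single step do not fill this gap. We show in Section 6 that the DMI mechanism [4], when repeated, can be manipulated at discount factor $0.85$ with any number of tasks.

In this paper, we make a worker's future income almost independent of anything she can do to her peers. What she can still gain is smaller than what she loses by deviating on one task. Our contributions are as follows. (1) We construct a bounded score whose expectation depends on the peers only through an exponentially small error. (2) We prove that, for large $M$, condition (1) gives strict long-term IC against all adaptive informative peers. This holds for every $N\ge4$, for every learner with suitably delayed feedback, and against deviations that vary from task to task. (3) We give a second mechanism, with three workers and six tasks, whose expected discounted payment to an honest worker is exactly independent of the peers. (4) We prove that fixed rules need logarithmically many tasks, and that with two workers the price per task must diverge as $\gamma\to1$.

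## 2 Related Work

We draw on three bodies of work.

*Peer Prediction:* The mechanism DG13 [2] and its extension [3] reward agreement on a shared task and subtract agreement across different tasks. We use the same subtraction. Kong's DMI mechanism [4] is dominantly truthful when each worker applies one rule to all tasks. Frongillo [5] extends this to arbitrary reporting deviations by the scored worker. Surrogate scoring rules [6] estimate the peers' error rates and correct for them, and Goel and Faltings [7] obtain peer-independent rewards from a few gold tasks. The aim of making pay independent of the peers comes from these two papers.

*Inference Method:* Our labels follow the binary Dawid–Skene model [8]. Recovering its parameters from second and third moments is well known [9, 10]. Removing bias through unbiased estimates of polynomials is also standard [11], and Nacu and Peres [12] obtain exponential convergence for analytic functions of a coin's bias. Our Lemma 1 is an elementary construction of this kind.

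*Learning Incentives:* Liu and Chen [13] learn bonus levels with a bandit algorithm, and Feng et al. [14] study whether learning workers converge to truthfulness. Han et al. [15] learn near-optimal payments for myopic workers, using some ground truth at the start. The survey [16] points out that returning workers may care about such recalibration. We borrow delayed feedback from Haghtalab et al. [17]. Our running balances are in the spirit of bank account mechanisms [18].

The dominance results above concern one batch, in which peers cannot respond to a worker's reports. To our knowledge, no earlier mechanism without ground truth keeps a forward-looking worker honest when her peers respond arbitrarily between batches.

## 3 Problem Formulation

At each step $t=1,2,\dots$ there are $M$ new tasks. Their true labels $\mathcal L(j)\in\{-1,+1\}$ are independent with unknown mean $\mu\in(-1,1)$. Write $v=1-\mu^2$. Worker $i$ is assigned $m$ of the tasks and submits labels $L_i^t(j)$. We drop $t$ when it is clear.

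Exerting high effort on a task, which we call *inspecting* it, costs $c_{i,H}>0$. It reveals a signal that is correct with probability $\mathbb P_{i,H}>0.5$. Errors are independent of each other and of the true labels. Low effort is free and reveals nothing. Put $\theta_i=2\mathbb P_{i,H}-1$. If $u_i^t$ is payment minus cost at step $t$, worker $i$ maximizes

$$U_i=\mathbb E\sum_{t\ge1}\gamma^{t-1}u_i^t,\qquad 0<\gamma<1.$$

The *record* of a step lists its true labels, signals, efforts, submitted labels, scores and payments. The *history* consists of all earlier records.

**The scored worker.** Worker $i$ may know the history, the scaling factor and the rules her peers have chosen for this step. She inspects tasks one at a time, choosing each in light of the signals seen so far, and then submits any labels. Let $d_t$ count the tasks that she skips or misreports at step $t$. She is *honest* if $d_t=0$ always.

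**The other workers.** At each step, every other worker $k$ chooses a rule for inspecting and reporting, and applies it independently to each of her tasks. This is the usual consistency assumption [4, 5, 6]. Given the rules, different workers' labels are independent conditional on the true label, and

$$\mathbb E[L_k(j)\mid\mathcal L(j)]=\alpha_k+\vartheta_k\mathcal L(j)$$

for some bias $\alpha_k$ and *reliability* $\vartheta_k$. The strategies of [1] have $\alpha_k=0$ and are correct with probability $(1+\vartheta_k)/2$.

An *environment* selects all these rules as an arbitrary, possibly randomized, function of the history and the current scaling factor. It may describe quantal response, multiplicative weights, imitation or retaliation.

Our mechanisms divide the workers into teams. Fix $\theta_0\in(0,1)$. An environment is *informative* if, after every history, each team other than worker $i$'s has average reliability at least $\theta_0$. Individual members may still guess or lie. Some such condition is necessary: if $\mu=0$ and all peers flip coins, an honest worker cannot be distinguished from a coin.

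We call honesty *long-term dominant* for worker $i$ if it maximizes $U_i$ over all her strategies in every informative environment.

## 4 A Peer-Independent Mechanism for Crowdsourcing

We keep the payment rule of [1],

$$P_i^t(j)=a_t\,[\mathsf{sc}_i^t(j)-0.5]+b,\tag{2}$$

with a scaling factor $a_t$ shared by all workers and a fixed base payment $b$. We replace its Bayesian score by a moment-based one.

### 4.1 Inference

The mechanism has two parameters, an integer $n\ge1$ and a number $q\in(0,1]$. Suppose $N\ge4$ and $M\ge84n$. Form four nonempty teams and four disjoint blocks of $21n$ tasks. Withhold one block from each team and assign it all other tasks, so that $m=M-21n$.

Fix worker $i$ and call the other teams $A,B,C$. Let $R_A(j)$ be team $A$'s average label on task $j$, and let $\alpha_A$ and $\vartheta_A$ be its average bias and reliability. An honest label has covariance $v\vartheta_A\theta_i$ with $R_A(j)$. We therefore want to multiply by $1/(v\vartheta_A)$.

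Let $\Sigma_{AB}=\operatorname{Cov}(R_A,R_B)$, and let $K$ be the expected product of the three centered team labels. Appendix B verifies that

$$\Delta:=\Sigma_{AB}\Sigma_{AC}\Sigma_{BC}+\frac{K^2}4=(v\vartheta_A\vartheta_B\vartheta_C)^2,\qquad \frac1{v\vartheta_A}=\frac{\sqrt\Delta}{\Sigma_{AB}\Sigma_{AC}}.\tag{3}$$

These moments have unbiased estimates on withheld tasks, numbered here $1,\dots,4$:

$$\hat\Sigma_{AB}=\tfrac12[R_A(1)-R_A(2)][R_B(1)-R_B(2)],$$
$$\hat K=[R_A(1)-R_A(2)][R_B(1)-R_B(3)][R_C(1)-R_C(4)].$$

From eight tasks, form $\hat\Delta=\hat\Sigma_{AB}\hat\Sigma_{AC}\hat\Sigma_{BC}+\hat K\hat K'/4$, where $\hat K'$ is a second copy of $\hat K$ and the factors within each product use disjoint tasks. Then $\mathbb E\hat\Delta=\Delta$, $|\hat\Sigma_{AB}|\le2$ and $|\hat\Delta|\le24$.

It remains to estimate the negative powers in (3). Any bias that depends on the peers accumulates over $1/(1-\gamma)$ steps, so it must be very small.

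**Lemma 1.** *For $\kappa\in(0,1]$, there is a randomized statistic $T_\kappa$ of $n$ i.i.d. variables in $[-1,1]$ such that $0\le T_\kappa\le(2/q)^\kappa$ always, and*

$$1-3e^{-nq^2/32}\le x^\kappa\,\mathbb ET_\kappa\le1$$

*whenever their mean $x$ is at least $q$.*

Appendix A gives an explicit formula. Using disjoint parts of the withheld block and independent randomness, compute:

1. the average $\bar\Delta$ of $n$ copies of $\hat\Delta$ ($8n$ tasks);
2. $T^\Delta$, which is $T_{1/2}$ applied to $n$ copies of $\hat\Delta/24$ ($8n$ tasks);
3. $T^{AB}$ and $T^{AC}$, which are $T_1$ applied to $n$ copies of $\hat\Sigma_{AB}/2$ and of $\hat\Sigma_{AC}/2$ ($2n$ tasks each);
4. the average $\bar R_A$ of team $A$'s labels ($n$ tasks).

For each task $j$ of worker $i$, fix in advance another team that labels it. If this team is $A$, set

$$\mathsf{sc}_i(j)=\frac12+\frac12L_i(j)\,[R_A(j)-\bar R_A]\,\Lambda_A,\qquad \Lambda_A=\frac{\bar\Delta\,T^\Delta T^{AB}T^{AC}}{4\sqrt{24}}.\tag{4}$$

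The other cases are symmetric.

Let $\mathcal V$ be everything worker $i$ knows when she submits, including her labels, and let $y_j=\mathbb E[\mathcal L(j)\mid\mathcal V]$. Theorems 1–3 assume $q\le v^2\theta_0^6/24$ and use the notation

$$\varepsilon=9e^{-nq^2/32}.$$

**Theorem 1 (Peer Independence).** *Scores satisfy $|\mathsf{sc}_i(j)-0.5|\le7q^{-5/2}$. In an informative environment, the peers' current rules determine numbers $w_j\in[0,1]$ with $w_j\ge1-\varepsilon$ such that, for every strategy of worker $i$,*

$$\mathbb E[\mathsf{sc}_i(j)-0.5\mid\mathcal V]=w_j\,\frac{L_i(j)(y_j-\mu)}{2v}.\tag{5}$$

*Given these rules, an honest worker's expected score is $0.5+w_j(\mathbb P_{i,H}-0.5)$.*

The proof is in Appendix B. An honest worker's expected score is thus her accuracy, as intended in [1], up to $\varepsilon/2$.

### 4.2 Incentive Learning

A *learner* maps the history and a random seed to a factor $a_t\in[a_{\min},a_{\max}]$, where $a_{\min}>0$. RIL is one example. We use only one property of a learner, its *exposure*

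$$\rho=\sup\Big|\sum_{s>t}\gamma^{s-t}(a_s-a_s')\Big|.$$

The supremum is over seeds, steps $t$, and pairs of record sequences that agree before step $t$. Here $a_s$ and $a_s'$ are the factors produced on the two sequences. Any learner can be given small exposure by delaying its input.

**Lemma 2.** *(i) If each $a_s$ depends only on the seed and the records of steps up to $s-D$, then $\rho\le a_{\max}\gamma^D/(1-\gamma)$.*

*(ii) Let $\bar a_t$ and $a_t$ be two learners. Suppose the balance $e_1=0$, $e_{t+1}=(e_t+\bar a_t-a_t)/\gamma$ stays bounded along every record sequence. Then the two learners have the same exposure.*

*Proof.* In (i), the terms with $s<t+D$ vanish. In (ii), telescoping gives $\sum_{s>t}\gamma^{s-t}(a_s-\bar a_s)=\gamma e_{t+1}$, which is determined before step $t$. ∎

By (ii), a learner may also react immediately to the latest labels, provided that it eventually offsets its departures from a delayed baseline.

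## 5 Theoretical Analysis on Incentive Compatibility

We first treat a single step of mechanism (2)–(4), and then state our main result.

**Theorem 2 (One Step IC).** *In an informative environment, after any history, the expected one-step utility of honesty exceeds that of any strategy by at least*

$$\big[(1-\varepsilon)a_t(\mathbb P_{i,H}-0.5)-c_{i,H}\big]\,\mathbb Ed_t.$$

**Theorem 3 (Long Term IC).** *Let $N\ge4$, and take any learner with exposure $\rho$. Suppose that*

$$\lambda_i:=a_{\min}-\frac{c_{i,H}}{\mathbb P_{i,H}-0.5}-M\Big(\rho+\frac{\varepsilon a_{\max}}{1-\gamma}\Big)>0.\tag{6}$$

*Then honesty is long-term dominant for worker $i$. Moreover, in every informative environment, every strategy satisfies*

$$U_i\le U_i^{\rm honest}-\lambda_i(\mathbb P_{i,H}-0.5)\sum_{t\ge1}\gamma^{t-1}\mathbb Ed_t.$$

The proofs are in Appendices C and D. A deviation may change all later behavior of the peers, but Theorem 1 limits what this change is worth. The last term of (6) is at most any given $\delta>0$ once the block size and the delay satisfy

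$$n\ge\frac{32}{q^2}\ln\frac{18Ma_{\max}}{\delta(1-\gamma)},\qquad D\ge\frac1{1-\gamma}\ln\frac{2Ma_{\max}}{\delta(1-\gamma)}.\tag{7}$$

In the regime $M\gg1$ of [1], the mechanism need not even know $\theta_0$ or a bound on $v$.

**Corollary 1.** *Fix $\gamma,\mu,\theta_0$, the workers, and a range $[a_{\min},a_{\max}]$ satisfying (1). Set $n=\lceil\sqrt M\rceil$, $q=n^{-1/4}$ and $D=\lceil2\ln M/(1-\gamma)\rceil$. If $N\ge4$ and $M$ is large enough, honesty is long-term dominant for every worker under every learner with delay $D$.*

*Proof.* For large $M$ we have $M\ge84n$ and $q\le v^2\theta_0^6/24$. Also $\gamma^D\le M^{-2}$ and $\varepsilon=9e^{-\sqrt n/32}$, so the last term of (6) tends to zero. ∎

Honest peers form an informative environment, so Corollary 1 contains the equilibrium conclusion of [1] for our mechanism. Theorem 3 also rules out competing equilibria. Among profiles of consistent rules that keep all teams informative, every equilibrium is almost surely honest, even if workers can threaten one another.

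The number of tasks in (7) grows with patience. A suitable learner removes this dependence. Let $N\ge3$ and $M\ge6$. Form three teams and withhold a different pair of tasks from each, with the pairs disjoint, so that $m=M-2$.

For worker $i$, call the other teams $A,B$ and her withheld tasks $j_A,j_B$. Partition her tasks into nonempty sets $J_A$ and $J_B$, labeled by $A$ and $B$ respectively. Define

$$S_x=\frac1{|J_x|}\sum_{j\in J_x}L_i(j)[R_x(j)-R_x(j_x)]\qquad(x=A,B),$$
$$Z_t=\tfrac14[R_A(j_A)-R_A(j_B)][R_B(j_A)-R_B(j_B)].$$

Pay her $m\,a_tS_AS_B$ at step $t$, where her team's factor follows

$$a_1=a,\qquad a_{t+1}=a+\frac{a_t(1-Z_t)}\gamma.\tag{8}$$

When her peers agree little, her present earnings are low. The update returns the shortfall later, with interest.

**Theorem 4 (Three Workers, Six Tasks).** *For every $\gamma\in(0,1)$, if $a\ge4c_{i,H}/(v\theta_0\theta_i)^2$, then honesty is long-term dominant under (8). An honest worker's expected discounted payment equals $2amv\theta_i^2/(1-\gamma)$ in every informative environment.*

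The proof is in Appendix E. This mechanism has a higher threshold than (1), needs the value of $\gamma$, and has unbounded payments of both signs. As with DMI, flipping all labels ties with honesty.

## 6 Lower Bounds

Both results in this section take $\mu=0$ and a fixed assignment. The peers have $\mathbb P_{k,H}=1$ and use only the strategies of [1]. Each of them always has reliability at least $\theta_0$, and they react only to past submitted labels.

A *fixed rule* pays worker $i$ the same function of the current labels at every step. It may be randomized and arbitrarily generous.

**Theorem 5 (Fixed Rules).** *Suppose a fixed rule makes honesty long-term dominant for every $\theta_i\in[\theta_0,1]$ at some positive cost. Then*

$$\frac\gamma{1-\gamma}\le\frac{4M^2}{1-\theta_0}\left(\frac{1+\sqrt{\theta_0}}{1-\sqrt{\theta_0}}\right)^{(N-1)M}.$$

For fixed $N$ and $\theta_0$, this gives $M=\Omega(\log\frac1{1-\gamma})$. When $N\ge4$, Theorem 3 with a constant factor matches this order by (7).

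The proof, in Appendix F, starts from a necessary condition. Let $\Pi(\theta,\vartheta)$ be the expected one-step payment when worker $i$ has reliability $\theta$ and all peers have reliability $\vartheta$. Let $\omega(\theta)$ be its maximum minus its minimum over $\vartheta\in[\theta_0,1]$. Long-term dominance at $\theta_i=\theta$ requires

$$\frac\gamma{1-\gamma}\,\omega(\theta)\le2\,\partial_\theta\Pi(\theta,1).\tag{9}$$

Up to a positive scale and a constant, $\Pi=\theta\vartheta$ for DG13 and $\Pi=(\theta\vartheta)^2$ for DMI. At $\theta=1$ and $\theta_0=1/2$, condition (9) fails for $\gamma>4/5$ and $\gamma>16/19$, respectively. More tasks or larger payments do not help either mechanism.

**Theorem 6 (Two Workers).** *Let $N=2$. Consider any mechanism whose payments depend on the labels collected so far and have finite expected discounted absolute value. Suppose honesty is long-term dominant for worker $i$. Then her expected discounted payment with a peer of constant reliability $1$ exceeds that with a peer of constant reliability $\theta_0$ by at least*

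$$\frac{\theta_i(1-\theta_0)^2}2\cdot\frac{\gamma\,m\,c_{i,H}}{(1-\gamma)^2}.$$

The proof is in Appendix G. Her discounted cost is only $mc_{i,H}/(1-\gamma)$. If expected payments are nonnegative, the ratio of payment to cost therefore diverges as $\gamma\to1$. By Theorem 4, a third worker keeps it bounded.

## 7 Conclusion

Long-term incentive compatibility does not require the rest of the crowd to be in equilibrium. With a nearly peer-independent score, the threshold of Hu et al. suffices against all adaptive informative peers, and the number of tasks needed is of optimal order among fixed rules.

Our guarantees concern the modified score and a learner of small exposure. They do not cover the original Gibbs score with undelayed RIL, and we do not bound the effect of the delay on the requester's utility. The constants in (7) are large. It remains open whether threshold (1) can be reached with a number of tasks independent of $\gamma$.

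## References

[1] Z. Hu, Y. Liang, Y. Liu and J. Zhang. Inference aided reinforcement learning for incentive mechanism design in crowdsourcing. arXiv:1806.00206, 2018.

[2] A. Dasgupta and A. Ghosh. Crowdsourced judgement elicitation with endogenous proficiency. WWW, 2013.

[3] V. Shnayder, A. Agarwal, R. Frongillo and D. Parkes. Informed truthfulness in multi-task peer prediction. EC, 2016.

[4] Y. Kong. Dominantly truthful multi-task peer prediction with a constant number of tasks. SODA, 2020.

[5] R. Frongillo. Joint-task truthfulness of the DMI mechanism. arXiv:2606.19618, 2026.

[6] Y. Liu and Y. Chen. Surrogate scoring rules and a uniform dominant truth serum. arXiv:1802.09158, 2018.

[7] N. Goel and B. Faltings. Deep Bayesian trust: A dominant and fair incentive mechanism for crowd. AAAI, 2019.

[8] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. Applied Statistics, 1979.

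[9] A. Jaffe, B. Nadler and Y. Kluger. Estimating the accuracies of multiple classifiers without labeled data. AISTATS, 2015.

[10] T. Bonald and R. Combes. A minimax optimal algorithm for crowdsourcing. NIPS, 2017.

[11] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Transactions on Information Theory, 2016.

[12] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. Annals of Applied Probability, 2005.

[13] Y. Liu and Y. Chen. Sequential peer prediction: Learning to elicit effort using posted prices. AAAI, 2017.

[14] S. Feng, F.-Y. Yu and Y. Chen. Peer prediction for learning agents. NeurIPS, 2022.

[15] Q. Han, D. Simchi-Levi, R. Tan and Z. Zhao. Multi-agent adaptive mechanism design. arXiv:2512.21794, 2025.

[16] Z. Zhao. SoK: Economics for decentralization. arXiv:2612.45046, 2026.

[17] N. Haghtalab, T. Lykouris, S. Nietert and A. Wei. Learning in Stackelberg games with non-myopic agents. EC, 2022.

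[18] V. Mirrokni, R. Paes Leme, P. Tang and S. Zuo. Non-clairvoyant dynamic mechanism design. Econometrica, 2020.

[19] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[20] T. J. Rivlin. *Chebyshev Polynomials*, 2nd edition. Wiley, 1990.

# Appendix

## A Proof for Lemma 1

Round each observation independently to a sign with that observation as its mean. The number $k$ of negative signs has law $\mathrm{Bin}(n,p)$, where $p=(1-x)/2$. Write $(1-z)^{-\kappa}=\sum_{r\ge0}c_rz^r$, where all $c_r>0$. With $k_0=n(1/2-q/4)$, define

$$T_\kappa=\mathbf 1[k\le k_0]\sum_{r=0}^kc_r2^r\binom kr\Big/\binom nr.$$

Since $\binom kr/\binom nr\le(k/n)^r$, we have $0\le T_\kappa\le(1-2k_0/n)^{-\kappa}=(2/q)^\kappa$.

The ratio $\binom kr/\binom nr$ is the probability, given $k$, that the first $r$ signs are negative. Hence

$$\mathbb ET_\kappa=\sum_{r=0}^nc_r(2p)^r\Pr[r+\mathrm{Bin}(n-r,p)\le k_0].$$

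Let $J$ have the law $\Pr[J=r]=x^\kappa c_r(1-x)^r$. Then $x^\kappa\mathbb ET_\kappa$ is the probability that $J\le n$ and $J+\mathrm{Bin}(n-J,p)\le k_0$. In particular, it is at most one. As $k_0\ge np+nq/4$,

$$1-x^\kappa\mathbb ET_\kappa\le\Pr[J>nq/8]+\Pr[\mathrm{Bin}(n,p)>np+nq/8].$$

Hoeffding's inequality bounds the second term by $e^{-nq^2/32}$. For the first, $x\ge q$ gives

$$\mathbb E(1+q/2)^J=\Big(\frac x{x-q(1-x)/2}\Big)^\kappa\le2.$$

Since $\ln(1+q/2)\ge q/4$, Markov's inequality bounds the first term by $2e^{-nq^2/32}$. ∎

## B Proof for Theorem 1

Condition on the history, the scaling factor, the peers' current rules, and worker $i$'s private memory and coins. Draw her signal $X_j$ for every assigned task in advance, whether or not she inspects it. Put $p_s=\Pr[X_j=s]=(1+s\mu\theta_i)/2$.

### B.1 Basic Lemma

**Lemma 3.** *(i) The event that task $j$ is inspected is independent of $X_j$.*

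*(ii) Given $\mathcal V$, the true and peer labels are independent across tasks. Tasks that were not inspected keep their prior law, so $y_j=\mu$. For an inspected task,*

$$y_j-\mu=\frac{X_j\theta_iv}{2p_{X_j}}.$$

*In both cases $\mathbb E[R_A(j)\mid\mathcal V]=\alpha_A+\vartheta_Ay_j$.*

*Proof.* Changing $X_j$ does not change her actions before she inspects $j$, which proves (i). With her coins fixed, the event that she reaches a given view is exactly the event that the tasks inspected in that view have the listed signals. Conditioning on it preserves independence across tasks. Bayes' rule gives $y_j=(\mu+X_j\theta_i)/(1+X_j\mu\theta_i)$ for an inspected task. Finally, $R_A(j)$ is independent of $X_j$ given $\mathcal L(j)$. ∎

### B.2 Main Proof

Given $\mathcal L$, the team labels are independent, and $R_A-\mathbb ER_A$ has mean $\vartheta_A(\mathcal L-\mu)$. The second and third central moments of $\mathcal L$ are $v$ and $-2\mu v$. Thus

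$$\Sigma_{AB}=v\vartheta_A\vartheta_B,\qquad K=-2\mu v\vartheta_A\vartheta_B\vartheta_C.$$

Since $v+\mu^2=1$ and the team reliabilities are positive, (3) follows.

The means $\Delta/24$, $\Sigma_{AB}/2$ and $\Sigma_{AC}/2$ are all at least $q$. The four factors of $\Lambda_A$ are independent. By Lemma 1,

$$\mathbb E\Lambda_A=w_j\frac{\sqrt\Delta}{\Sigma_{AB}\Sigma_{AC}}=\frac{w_j}{v\vartheta_A},$$

where $w_j$ is a product of three numbers in $[0,1]$, each at least $1-\varepsilon/3$. So $w_j\ge1-\varepsilon$.

The objects $\Lambda_A$, $\bar R_A$ and $(\mathcal V,R_A(j))$ depend on disjoint sets of tasks and are independent. Lemma 3 gives $\mathbb E[R_A(j)-\bar R_A\mid\mathcal V]=\vartheta_A(y_j-\mu)$. Substituting into (4) proves (5).

For an honest worker, the right side of (5) is $w_j\theta_i/(4p_{X_j})$, whose mean is $w_j\theta_i/2$. Lastly,

$$|\mathsf{sc}_i(j)-0.5|\le|\Lambda_A|\le\frac{24(2/q)^{5/2}}{4\sqrt{24}}\le7q^{-5/2}.\qquad∎$$

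## C Proof for Theorem 2

Condition as in Appendix B. By (5) and Lemma 3, the conditional mean of $\mathsf{sc}_i(j)-0.5$ is zero on a skipped task. On an inspected task it is $\pm w_j\theta_i/(4p_{X_j})$, with the minus sign for a misreport.

Lemma 3(i) gives

$$\mathbb E\frac{\mathbf 1[j\text{ inspected}]}{2p_{X_j}}=\Pr[j\text{ inspected}].$$

A misreport lowers the conditional mean by $w_j\theta_i/(2p_{X_j})\ge w_j\theta_i/2$. Therefore

$$\mathbb E[\mathsf{sc}_i(j)-0.5]\le\frac{w_j\theta_i}2\big(1-\Pr[j\text{ skipped or misreported}]\big),$$

with equality under honesty. Each skipped or misreported task saves at most $c_{i,H}$. Multiplying by $a_t$, summing over $j$ and using $w_j\ge1-\varepsilon$ proves the claim. ∎

## D Proof for Theorem 3

Fix the learner's seed and the randomness with which the environment selects rules, and reveal them to worker $i$. This only enlarges her set of strategies. Let $H_t$ be the history before step $t$, and let $V_t(H_t)$ be her expected discounted utility from honest play starting there. These values are uniformly bounded by Theorem 1.

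For any strategy, telescoping gives the performance difference identity [19]

$$U_i-U_i^{\rm honest}=\sum_{t\ge1}\gamma^{t-1}\,\mathbb E\big[u_i^t+\gamma V_{t+1}(H_{t+1})-V_t(H_t)\big].\tag{10}$$

We first bound the effect of step $t$ on the future. By Theorem 1,

$$\gamma V_{t+1}(H)=\frac{\gamma m(b-c_{i,H})}{1-\gamma}+\frac{m\theta_i}2\,\mathbb E\Big[\sum_{s>t}\gamma^{s-t}a_s\bar w_s\,\Big|\,H\Big],$$

where $\bar w_s\in[1-\varepsilon,1]$ is the average of the $w_j$ at step $s$. Replacing every $\bar w_s$ by one increases the sum by an amount between $0$ and $\gamma\varepsilon a_{\max}/(1-\gamma)$.

If $H$ and $H'$ both extend $H_t$ by one record, all their continuations agree before step $t$. The definition of exposure then gives

$$\gamma|V_{t+1}(H)-V_{t+1}(H')|\le\Gamma:=\frac{m\theta_i}2\Big(\rho+\frac{\gamma\varepsilon a_{\max}}{1-\gamma}\Big).\tag{11}$$

Now condition on $H_t$ and on her private memory. Run her strategy and honest play at step $t$ with the same true labels, signals, peer labels and rounding coins. Let $u^*$ and $H^*$ be the utility and history produced by honest play. Then $V_t(H_t)=\mathbb E[u^*+\gamma V_{t+1}(H^*)]$.

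If $d_t=0$, then $H_{t+1}=H^*$. Since $\Pr[d_t\ge1]\le\mathbb Ed_t$, Theorem 2 and (11) bound the conditional mean of the bracket in (10) by

$$-\Big[(1-\varepsilon)a_t\frac{\theta_i}2-c_{i,H}-\Gamma\Big]\mathbb Ed_t\le-\lambda_i\frac{\theta_i}2\,\mathbb Ed_t.$$

The last inequality uses $(1-\varepsilon)a_t\ge a_{\min}-\varepsilon a_{\max}$ and $1+m\gamma/(1-\gamma)\le M/(1-\gamma)$. Substituting into (10) and averaging over the fixed randomness completes the proof. ∎

## E Proof for Theorem 4

Fix any strategy and any informative environment. Since $|Z_t|\le1$, we have $a_t\ge a$ at all steps.

**One step.** Condition as in Appendix B and write $\mathbb E_t$ for the resulting expectation. Put $\delta_j=\theta_iv/(2p_{X_j})$. These variables are independent, have mean $\theta_iv$, and are at least $\theta_iv/2$.

The statistics $S_A$ and $S_B$ use disjoint tasks. By Lemma 3,

$$\mathbb E_t[S_AS_B\mid\mathcal V]=\frac{\vartheta_A\vartheta_B}{|J_A||J_B|}\sum_{j\in J_A,\;j'\in J_B}L_i(j)L_i(j')(y_j-\mu)(y_{j'}-\mu).$$

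A summand is zero if either task is skipped. Otherwise it is at most $\delta_j\delta_{j'}$, with equality for truthful reports.

Suppose she skips $k$ tasks. In at least one of $J_A,J_B$ she skips a fraction $k/m$ or more, so at least this fraction of the summands vanishes. Consequently

$$\mathbb E_t[S_AS_B]\le\vartheta_A\vartheta_B\theta_i^2v^2\Big(1-\frac{\mathbb E_tk}{4m}\Big).$$

We have $\mathbb E_tZ_t=v\vartheta_A\vartheta_B/2$. The hypothesis on $a$ gives $a_t\vartheta_A\vartheta_B\theta_i^2v^2/4\ge c_{i,H}$. Hence

$$\mathbb E_tu_i^t\le2mv\theta_i^2\,a_t\mathbb E_tZ_t-mc_{i,H},\tag{12}$$

with equality under honesty.

**All steps.** Let $z=v\theta_0^2/2$ and $x_t=\gamma^{t-1}\mathbb Ea_t$. Since $\mathbb E_tZ_t\ge z$, rule (8) gives $x_{t+1}\le a\gamma^t+(1-z)x_t$. Thus $\sum_tx_t<\infty$. As $|S_AS_B|\le4$, the discounted payments converge absolutely in expectation.

Rule (8) can be rewritten as $a_tZ_t=a_t-\gamma a_{t+1}+\gamma a$. Therefore

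$$\sum_{t=1}^T\gamma^{t-1}\mathbb E[a_tZ_t]=a-x_{T+1}+a\sum_{t=1}^T\gamma^t\longrightarrow\frac a{1-\gamma}.$$

The limit depends on neither the strategy nor the environment. Summing (12) gives

$$U_i\le\frac{2amv\theta_i^2-mc_{i,H}}{1-\gamma},$$

with equality under honesty. ∎

## F Proof for Theorem 5

We use two classical facts [20]. Let $f$ be a real polynomial of degree at most $\ell$ with $|f|\le1$ on $[-1,1]$. Markov's inequality states that $|f'|\le\ell^2$ on $[-1,1]$. Chebyshev's growth bound implies $|f(u)|\le(|u|+\sqrt{u^2-1})^\ell$ for real $|u|\ge1$.

The function $\Pi(\theta,\vartheta)$ is a polynomial of degree at most $M$ in $\theta$ and at most $\ell=(N-1)M$ in $\vartheta$. At $\vartheta=0$ all labels are independent fair signs, so $\Pi(\theta,0)$ does not depend on $\theta$. Put $g(\theta)=\Pi(\theta,1)-\Pi(\theta,0)$.

A worker with $\theta_i=\theta$ can produce any reliability $\theta'\in(0,\theta)$ at a strictly lower cost. She inspects each task with probability $\theta'/\theta$ and otherwise flips a coin. Optimality of honesty against peers of constant reliability one therefore makes $g$ strictly increasing on $[\theta_0,1]$. In particular, she shares some task $j$ with a peer, since otherwise $\Pi$ would not depend on $\theta$.

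Consider the following environment. At step 1 all peers have reliability one. If her label on task $j$ differs from theirs, they adopt forever a reliability in $[\theta_0,1]$ that maximizes $\Pi(\theta,\cdot)$. Otherwise they adopt one that minimizes it.

Using $\theta'$ at step 1 alone raises the probability of disagreement by $(\theta-\theta')/2$. This deviation is unprofitable only if

$$\frac{\theta-\theta'}2\cdot\frac\gamma{1-\gamma}\,\omega(\theta)\le g(\theta)-g(\theta').$$

Letting $\theta'\uparrow\theta$ proves (9).

Next, map $[\theta_0,1]$ affinely onto $[-1,1]$. The point $0$ goes to $-(1+\theta_0)/(1-\theta_0)$, where the growth bound equals $\beta^\ell$ with $\beta=(1+\sqrt{\theta_0})/(1-\sqrt{\theta_0})$. Apply it to $\Pi(\theta,\cdot)$ minus the midpoint of its range on $[\theta_0,1]$. This gives

$$|g(\theta)|\le\tfrac12\omega(\theta)(1+\beta^\ell)\le\beta^\ell\omega(\theta).$$

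Combine this with (9) and Markov's inequality, taking maxima over $[\theta_0,1]$:

$$\max|g|\le\beta^\ell\,\frac{2(1-\gamma)}\gamma\max|g'|\le\beta^\ell\,\frac{2(1-\gamma)}\gamma\cdot\frac{2M^2}{1-\theta_0}\max|g|.$$

Since $g$ is not constant, we can divide by $\max|g|$. ∎

## G Proof for Theorem 6

Call the peer *high* at reliability one and *low* at reliability $\theta_0$. Let $P$ and $Q$ be the corresponding laws of one step's labels when worker $i$ is honest. The law $Q$ has full support.

Since $\mu=0$, the law of the labels depends only on the product of the two reliabilities. Against a high peer, worker $i$ can therefore produce $Q$ by inspecting each task with probability $\theta_0$ and otherwise flipping a coin. Call this *shirking*. It saves $\sigma=mc_{i,H}(1-\theta_0)$ per step.

Fix $t\ge1$. Let $V_P(L)$ be her expected total discounted payment when steps before $t$ have law $Q$, step $t$ has labels $L$, and later steps have law $P$. Define $V_Q(L)$ in the same way with $Q$ in the later steps, and put $W=V_P-V_Q$.

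First let the peer be low through step $t$ and high afterwards. The worker could shirk forever after seeing $L$ at step $t$. As this is unprofitable,

$$W(L)\ge\frac{\sigma\gamma^t}{1-\gamma}\quad\text{for every }L.\tag{13}$$

In particular $P\ne Q$, so the workers share a task. The event that they agree on this task shows that $\sum_L(P-Q)^+\ge\theta_i(1-\theta_0)/2$.

Now let the peer be low before step $t$ and high at step $t$. Afterwards she is high forever if $Q(L)>P(L)$, and low forever otherwise. Shirking at step $t$ alone is unprofitable, so

$$\sum_L(P-Q)V_Q\ge\sum_L(Q-P)^+W.\tag{14}$$

Let $G_t$ be the expected payment with $Q$ in the first $t$ steps and $P$ afterwards, minus the expected payment with $Q$ throughout. Then $G_t=\sum_LQW\ge0$. By (14) and then (13),

$$
\begin{aligned}
G_{t-1}&=\sum_LPW+\sum_L(P-Q)V_Q\\
&\ge\sum_LQW+\sum_L(P-Q)^+W\\
&\ge G_t+\frac{\theta_i(1-\theta_0)}2\cdot\frac{\sigma\gamma^t}{1-\gamma}.
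\end{aligned}
$$

Summing over $t\ge1$ gives the stated bound on $G_0$. ∎
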